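# Approximating cones and convex functions with $l_p$-norm optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geometric optimization is known to be a limit of $l_p$-norm optimization problems of fixed size. In this article we study how far this phenomenon extends, allowing auxiliary variables, arbitrary real data and arbitrary exponents. We first show that a compact convex set is such a limit exactly when it can be described with linear, power, exponential and entropy terms. We then show that nonlinear terms are of almost no use for cones: a separable convex approximation of size $s$ and accuracy $\varepsilon$ of a normalized truncated cone in $\mathbb R^{d+1}$ can be replaced with a linear one of size $O(s+d)$ and accuracy $O((s+d)\sqrt\varepsilon)$. For small $\varepsilon$, the second-order cone requires on the order of $d\log(1/\varepsilon)$ convex quadratic constraints, whatever their ranks, which matches the polyhedral approximation of Ben-Tal and Nemirovski. Finally, we prove a dichotomy for convex analytic algebraic functions whose Hessian has constant rank near a full-dimensional polytope. If the kernel of the Hessian is constant, the function has an exact $l_p$-norm description. Otherwise the optimal size is of order $\log(1/\varepsilon)$, and linear optimization attains it.

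**Keywords.** $l_p$-norm optimization, geometric optimization, second-order cone, approximation, extended formulations.

**Contents**

1. Introduction
2. Approximating with systems of bounded size
3. Approximating cones
4. Approximating functions with a singular Hessian
5. Concluding remarks

## 1 Introduction

We begin with the two classes of problems that motivate this work. Given a partition $I_1,\dots,I_r$ of $\{1,\dots,n\}$ and exponents $p_i>1$, the $l_p$-norm optimization problem [Ter85] is

$$\sup\ b^Ty\quad\text{s.t.}\quad\sum_{i\in I_j}\frac1{p_i}\,|c_i-a_i^Ty|^{p_i}\le h_j-f_j^Ty\quad(1\le j\le r).\tag{$Pl_p$}$$

It includes linear and convex quadratically constrained optimization. The geometric optimization problem [DPZ67] is

$$\sup\ b^Ty\quad\text{s.t.}\quad\sum_{i\in I_j}e^{a_i^Ty-c_i}\le1\quad(1\le j\le r).\tag{PG}$$

Glineur [Gli00] replaced $e^x$ with $|1+x/\alpha|^\alpha$ to exhibit (PG) as a limit of problems $(Pl_p)$ with the same $n$ and $r$. He asked which generalizations of (PG) can be reached when the whole class $(Pl_p)$ is used. Every compact convex set is a limit of polytopes, so this is a question about the size of the approximations, which we now define.

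A *system* is a finite list of constraints on a vector $z\in\mathbb R^N$, with $N$ arbitrary. Its *size* is the number of constraints, and $Z$ denotes its solution set. We use two kinds of constraints.

♦ A *planar* constraint reads $T(z)\in P$, where $T:\mathbb R^N\to\mathbb R^2$ is affine and $P$ is closed and convex.

♦ A *polynomial* constraint reads $g(z)\ge0$, where $g$ is a polynomial that is concave on $\mathbb R^N$. It counts as one constraint, however many variables it involves.

A system of planar constraints is called *separable*. We single out the planar sets

$$E_p=\{(x,u):|x|^p\le u\},\quad E_{\exp}=\{(x,u):e^x\le u\},\quad E_{\rm ent}=\{(x,u):x\ge0,\ x\log x\le u\}.$$

A separable system is *linear* if it uses only half-planes. It is an *$l_p$ system* if it may also use sets $E_p$, with any exponents $p>1$. It is a *generalized geometric system* if it may use $E_{\exp}$ and $E_{\rm ent}$ as well. Introducing one variable per term turns the constraints of $(Pl_p)$ into an $l_p$ system of size $n+r$, and those of (PG) into a generalized geometric system of the same size. Conversely, each constraint of an $l_p$ system has the form required in $(Pl_p)$.

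A system *represents* a set $K\subset\mathbb R^d$ if $K=\pi(Z)$ for some affine map $\pi$. It *$\varepsilon$-approximates* $K$ if each point of either of the sets $K$ and $\pi(Z)$ lies within Euclidean distance $\varepsilon$ of a point of the other. We never assume bounds on the data or a Slater condition.

Our results are the following.

♦ A compact convex set is a limit of $l_p$ systems of bounded size if and only if a generalized geometric system represents it (Theorem 2.3). This answers Glineur's question for compact sets.

♦ A truncated cone can be approximated by linear constraints almost as efficiently as by arbitrary planar constraints, or by polynomial constraints of moderate degree (Theorem 3.2).

♦ Approximating the truncated second-order cone in $\mathbb R^{d+1}$, $d\ge2$, takes at least $c\,d\log(c/(D^2\varepsilon))$ polynomial constraints of degree at most $D$, where $c>0$ is an absolute constant (Theorem 3.3). The base of this cone needs a single quadratic constraint.

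♦ Let $f$ be convex and analytic near a full-dimensional polytope, with a Hessian of constant rank. If the kernel of the Hessian varies, generalized geometric approximations of $f$ have size $\Omega(\log(1/\varepsilon))$. For algebraic $f$, this order is attained by linear systems, while a constant kernel leads to an exact representation with exponents 2 and 3 (Theorem 4.3).

The closest earlier work is that of Ben-Tal and Nemirovski [BN01]. They approximated the second-order cone with $O(d\log(1/\varepsilon))$ linear inequalities and proved that this is optimal among linear systems. Their lower bound counts vertices, and as far as we know it had not been extended to the nonlinear classes above. Approximations of the exponential by second-order cones are constructed in [FSP19, YX21]. Obstructions to exact representations by products of small cones appear in [Faw19, Sau20]. They do not cover our situation, where the small cones are themselves the target.

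On the positive side, Helton and Nie [HN10] and Scheiderer [Sch25] obtained semidefinite and second-order cone representations under positive curvature. Proposition 2.4 reaches the narrower class $(Pl_p)$. The condition of a constant kernel is a local form of the *faithful convexity* that Rockafellar [Roc71] used to explain the absence of a duality gap in problems such as $(Pl_p)$ and (PG).

Section 2 deals with systems of bounded size, Section 3 with cones and Section 4 with the dichotomy. Section 5 lists some questions that remain open.

## 2 Approximating with systems of bounded size

### 2.1 A normalization

The data of an approximation may degenerate arbitrarily fast when $\varepsilon\to0$. We deal with this by choosing a basis of maximal volume, a device used for linear formulations by Rothvoß [Rot13]. We write $e_1,\dots,e_k$ for the unit vectors of $\mathbb R^k$ and $e$ for their sum. The *linearization* of a polynomial constraint is $\ell(z):=g(0)+\nabla g(0)^Tz\ge0$. By concavity, $\ell\ge g$.

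**Lemma 2.1** *Consider a system of size $s$, an affine map $\pi$ to $\mathbb R^d$, a finite set $Y\subset Z$ and a point $y_0\in Y$. Let $k=2s+d$. There is an affine substitution $z=A(\alpha)$, $\alpha\in\mathbb R^k$, with $A(0)=y_0$, such that*

*(i) $0,e_1,\dots,e_k$ solve the new system;*

*(ii) for each $y\in Y$, some $\alpha\in[-1,1]^k$ with $\pi(A(\alpha))=\pi(y)$ satisfies all planar constraints of the new system and the linearizations of all its polynomial constraints. For $y=y_0$ one can take $\alpha=0$.*

*Proof.* Translate so that $y_0=0$. Let $\Phi$ be the linear map made of the linear parts of $\pi$, of the maps $T$ and of the linearizations $\ell$. Its rank is at most $k$. Choose points $q_i\in Y$ whose images form a basis of the span of $\Phi(Y)$ with the largest absolute determinant. By Cramer's rule, each $\Phi(y)$ has coordinates in $[-1,1]$ in this basis. Complete the list to $k$ points with zeros and set $A(\alpha)=\sum_i\alpha_iq_i$. ∎

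We call the new system *normalized* and keep the names $z$, $Z$, $\pi$ and $Y$, the last one now denoting the vectors found in (ii). Normalizing can only shrink $\pi(Z)$. It gives $[0,1/k]^k\subset Z$, and $Y\subset Z$ if the system is separable.

Each planar constraint can also be written in the *orthonormal form*

$$Wz\in Q,\qquad Q=\{w\in\mathbb R^2:T(W^Tw)\in P\},\tag{2.1}$$

where $W$ has two orthonormal rows whose span contains the rows of the linear part of $T$.

### 2.2 The limits of $l_p$ systems

The set $E_p$ is invariant under the maps $(x,u)\mapsto(e^tx,e^{pt}u)$, and such an invariance survives in the limit. The next lemma is a convex version of the classical list of curves invariant under a one-parameter group [KL71].

**Lemma 2.2** *Let $Q\subset\mathbb R^2$ be closed and convex with nonempty interior. If $Q$ is invariant under the flow of a nonzero affine vector field, a generalized geometric system represents it.*

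*Proof.* After an affine change of the coordinates $(x,u)$ and a rescaling of time, the field belongs to one of three groups.

*The fields $(1,0)$, $(0,x)$, $(x,0)$, $(x,u)$.* The set $Q$ contains a line in the first two cases, is a product of intervals in the third and is a cone in the fourth. It is thus a polyhedron.

*Linear fields with non-real eigenvalues.* The set $Q$ is an ellipse or the whole plane, and two copies of $E_2$ with one linear inequality describe an ellipse.

*The fields $(1,x)$, $(1,u)$, $(x,x+u)$, and $(x,\lambda u)$ with $\lambda>1$ or $\lambda\le-1$.* The flow maps vertical lines to vertical lines and preserves their orientation. The closures of $Q+\mathbb R_+(0,1)$ and $Q-\mathbb R_+(0,1)$ are therefore invariant, and $Q$ is their intersection. Each of them either contains a line or is the epigraph (respectively hypograph) of a closed convex (respectively concave) function $\varphi$.

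The nontrivial orbits of the coordinate $x$ are $\mathbb R$ for the first two fields and the two open half-lines for the others. On each such orbit, $\varphi$ is infinite or its graph is an integral curve. These curves are respectively

$$x^2/2+c,\qquad ce^x,\qquad x\log|x|+cx,\qquad c|x|^\lambda.$$

In the last two cases the value at $0$ is determined by closedness. Keeping the convex or concave solutions, we obtain up to affine transformations polyhedra, $E_2$, $E_{\exp}$, $E_{\rm ent}$, and the sets

$$\{c_+\max(x,0)^\lambda+c_-\max(-x,0)^\lambda\le u\}\ \ (\lambda>1,\ c_\pm\in[0,\infty]),\qquad\{x>0,\ x^\lambda\le u\}\ \ (\lambda\le-1).$$

The first set is described by $a\ge x$, $b\ge-x$ and $c_+|a|^\lambda+c_-|b|^\lambda\le u$, where an infinite coefficient forces the corresponding variable to vanish. The second is described by $e^w\le x$ and $e^{\lambda w}\le u$. ∎

**Theorem 2.3** *For a nonempty compact convex set $K\subset\mathbb R^d$, the following are equivalent.*

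*(a) There is an $s$ such that, for every $\varepsilon>0$, an $l_p$ system of size at most $s$ $\varepsilon$-approximates $K$.*

*(b) A generalized geometric system represents $K$.*

*Proof.* We use three standard facts on the Painlevé–Kuratowski convergence of closed convex sets [RW98, Chapter 4]. A sequence of sets containing the origin has a convergent subsequence. Finite intersections pass to the limit when the limit sets have a common interior point. For uniformly bounded sets, this convergence is Hausdorff convergence.

(b) ⇒ (a). Take a representation of size $s$ and a finite set $Y\subset Z$ whose image is $\varepsilon/2$-dense in $K$. Normalize and add the constraints $z\in[-1,1]^k$. Then $Z$ is compact with nonempty interior, and $\pi(Y)\subset\pi(Z)\subset K$. A constraint whose map $T$ is not surjective amounts to at most two linear inequalities.

In the other constraints, replace $E_{\exp}$ and $E_{\rm ent}$ with the epigraphs of

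$$|1+x/\alpha|^\alpha\quad(\alpha\to\infty)\qquad\text{and}\qquad\frac{|x|^p-x}{p-1}\quad(p\downarrow1).$$

These are affine copies of $E_\alpha$ and $E_p$. The functions converge pointwise to $e^x$ and to $x\log x$ (extended by $+\infty$ for $x<0$), so their epigraphs converge [RW98, Theorem 7.17]. The solution sets therefore converge to $Z$. One of them gives an $\varepsilon$-approximation, of size at most $2s+2k$.

(a) ⇒ (b). For each integer $\nu$, take a $1/\nu$-approximation, padded to size $s$, and a finite set $Y$ whose image is $2/\nu$-dense in $K$. Normalize, add the constraints $z\in[-1,1]^k$ and use the form (2.1). We obtain

$$Z_\nu=\{z\in[-1,1]^k:W_{j\nu}z\in Q_{j\nu}\ \ \forall j\}\qquad\text{with}\qquad\pi_\nu(Z_\nu)\to K.$$

The maps $\pi_\nu$ are bounded, since they send $0,e_1,\dots,e_k$ near $K$. Along a subsequence, $\pi_\nu\to\pi$, $W_{j\nu}\to W_j$ and $Q_{j\nu}\to Q_j$. All the limit constraints hold on $[0,1/k]^k$, so each $Q_j$ has nonempty interior and

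$$K=\pi\big(\{z\in[-1,1]^k:W_jz\in Q_j\ \ \forall j\}\big).$$

Each $Q_{j\nu}$ is an affine copy of some $E_p$ or contains a line. It is thus invariant under the flow of an affine vector field, whose coefficient vector we scale to norm one. Along a further subsequence these fields converge to a nonzero field, whose flow preserves $Q_j$. Lemma 2.2 concludes the proof. ∎

### 2.3 An exact representation for algebraic functions

We call an analytic function *algebraic* if it satisfies a nontrivial polynomial equation $R(x,f(x))=0$. Such functions are also known as Nash functions. We need the local form of the Artin–Mazur theorem [BCR98, Chapter 8]: near any point, $f$ is a component of an analytic map $w(x)$ that solves a square polynomial system whose Jacobian with respect to $w$ is invertible.

For a convex function $f$ on an open convex set $\Omega$, a polytope $X\subset\Omega$ and a number $\bar t\ge\max_Xf$, we put

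$$K_f=\{(x,t):x\in X,\ f(x)\le t\le\bar t\}.$$

**Proposition 2.4** *If $f$ is analytic and algebraic with a positive definite Hessian on $\Omega$, then $K_f$ is represented by an $l_p$ system with exponents 2 and 3 and a bounded solution set.*

*Proof.* Fix a point of $X$ and move it to the origin. Subtract from $f$, and from each component of the Artin–Mazur map $w$, its affine Taylor polynomial. After multiplication by the inverse Jacobian, the equations read $w=S(x,w)$, where all monomials of $S$ have degree at least two.

Let $v$ list the monomials in $(x,w)$ of degrees $2$ to $\deg S$. Then $w$ is linear in $v$. Each entry of $v$ is a product of two linear forms in $(x,v)$, hence a difference of two squares. Let $u$ list these squares, so that $v$ is linear in $u$. We have found analytic functions $u_j(x)=O(\|x\|^2)$, linear forms $a_j$ and constants $c_j$ with

$$u_j=a_j(x,u)^2\quad\forall j,\qquad f=\sum_jc_ju_j.\tag{2.2}$$

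In particular $\sum_jc_ja_j(x,0)^2$ is the quadratic part of $f$, which is positive definite. Consider the cubic polynomial

$$G(x,u)=\sum_j(c_j-\kappa)\,a_j^2+L\sum_j(u_j^2-u_ja_j^2).$$

For a small $\kappa>0$ and then a large $L$, its quadratic part $q$ is positive definite in $(x,u)$. By (2.2), $G+\kappa\sum_ju_j=f$ when $u=u(x)$.

Every real cubic form is a sum of cubes of linear forms, so $G=q+\sum_im_i^3$. Choose $\gamma>0$ such that $q_0=q-3\gamma\sum_im_i^2$ is positive definite. The function

$$\hat G=q_0+\sum_i\big(|m_i+\gamma|^3-3\gamma^2m_i-\gamma^3\big)$$

is strongly convex and equals $G$ near the origin. Define the convex function

$$\varphi(x)=\min_u\Big\{\hat G(x,u)+\kappa\sum_ju_j\ :\ a_j(x,u)^2\le u_j\ \ \forall j\Big\}.$$

At $u=u(x)$ all constraints are active, and the stationarity condition reads

$$\nabla_u\hat G+\kappa(1,\dots,1)^T=\sum_j\lambda_j\nabla_u(u_j-a_j^2).$$

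At $x=0$ the matrix of this linear system in $\lambda$ is the identity, and $\lambda_j=\kappa$. It therefore has a positive solution for all $x$ near $0$. Hence $u(x)$ is optimal and $\varphi=f$ near $0$.

To obtain a global minorant of $f$, put $\psi(x)=\min_{x'}\{\varphi(x')+\kappa'\|x-x'\|_1\}$. By conjugacy, $\psi$ is the supremum of the affine minorants of $\varphi$ whose slope has $\infty$-norm at most $\kappa'$. Since $\nabla f$ is a local diffeomorphism, for small $\kappa'>0$ the best minorant with each such slope is a tangent plane of $f$. Thus $\psi\le f$ on $\Omega$, with equality near $0$. The epigraph of $\psi$ is represented by an $l_p$ system with exponents 2 and 3.

Restore the affine parts. By compactness, $f$ is on $X$ the maximum of finitely many such functions $\psi$, and combining their systems represents $K_f$. Strong convexity of $\hat G$ keeps the minimizers bounded for $x\in X$, so we may add bounds on all variables. ∎

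## 3 Approximating cones

### 3.1 Replacing nonlinear constraints with linear ones

A planar convex set has polyhedral tangent cones. This suggests that a separable system can only produce polyhedral cones. Our aim is a version of this remark that tolerates errors and is uniform in the data. Polynomial constraints will be handled with the following estimate.

**Lemma 3.1** *Let $g$ be a concave polynomial of degree at most $D$, where $D\ge1$, with linearization $\ell$ at the origin. If $g(0)\ge0$ and $g(q)\ge0$, then*

$$g(tq)\ge\ell(tq)-4D^2t^2\,\ell(q)\qquad\text{for }|t|\le1/(4D^2).$$

*Proof.* The polynomial $\varphi(t)=\ell(tq)-g(tq)$ is convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(1)\le\ell(q)$. Hence $0\le\varphi'\le2\ell(q)$ on $[0,1/2]$. On this interval, Markov's inequality gives $\max|R'|\le4D^2\max|R|$ for every polynomial $R$ of degree at most $D$. Applying it repeatedly to $\varphi'-\ell(q)$, we get $|\varphi^{(i+1)}(0)|\le(4D^2)^i\ell(q)$ for $i\ge1$. Taylor's formula gives

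$$|\varphi'(t)|\le(e^{4D^2|t|}-1)\,\ell(q)\le8D^2|t|\,\ell(q)$$

in the stated range, and it remains to integrate. ∎

**Theorem 3.2** *Let $S$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and let $K$ be the convex hull of the origin and $S\times\{1\}$. Suppose that $K$ is $\varepsilon$-approximated by $s$ constraints, each of which is planar or polynomial of degree at most $D$, where $D\ge1$. Then $K$ is $\varepsilon'$-approximated by a linear system of size at most $7s+2d+3$, with*

$$\varepsilon'=100\,(2s+d+1)\,D\sqrt\varepsilon.$$

*Proof.* Put $k=2s+d+1$, $\tau=D\sqrt\varepsilon$ and $\eta=\tau/(16kD^2)$. If $\tau>1/(2k)$, a single point is a good enough approximation. We thus assume $\tau\le1/(2k)$.

Choose a finite set $Y\subset Z$ whose image is $2\varepsilon$-dense in $K$ and which contains a point $y_0$ with $\|\pi(y_0)\|\le\varepsilon$. Normalize, and let $\pi_0$ be the linear part of $\pi$. Each point of $\pi_0(Z)$ is within $2\varepsilon$ of $K$, and each point of $K$ is within $3\varepsilon$ of $\pi_0(Y)$. By translating the planar sets, we may assume that all maps $T$ are linear, so that $0\in P$.

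Let $\Lambda$ be the set of all $z\in[-2,2]^k$ such that

$$Tz\in\operatorname{cone}T(Y+\tau e)\ \text{ for each planar constraint},\qquad\ell(z-\tau e)\ge0\ \text{ for each polynomial constraint}.$$

A finitely generated cone in the plane is an intersection of at most three half-planes. So $\Lambda$ is defined by at most $3s+2k$ linear inequalities. We claim that

$$Y+\tau e\subset\Lambda\qquad\text{and}\qquad\eta\Lambda\subset Z.\tag{3.1}$$

The first inclusion follows from Lemma 2.1. For the second, let $z\in\Lambda$.

*Planar constraints.* Write $Tz=\lambda T(y+\tau e)$ with $\lambda\ge0$ and $y\in\operatorname{conv}Y$. Since $Ty\in P$ and $[0,2\tau]^k\subset Z$, we have $T(y+v)\in2P$ for all $v\in[0,2\tau]^k$. If $\lambda\le4/\tau$, the choice $v=\tau e$ gives $Tz\in(8/\tau)P$. If $\lambda>4/\tau$, the choice $v=\tau e+(\tau/4-1/\lambda)z$ is admissible and gives $(\tau/4)Tz\in2P$. In both cases $\eta Tz\in P$, because $\eta\le\tau/8$.

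*Polynomial constraints.* The point $\eta z$ is the average of the $k$ points $k\eta z_ie_i$, and $|k\eta z_i|\le2k\eta\le1/(4D^2)$. Concavity and Lemma 3.1 give

$$g(\eta z)\ge\ell(\eta z)-16kD^2\eta^2\sum_i\ell(e_i)=\ell(\eta z)-\eta\tau\sum_i\ell(e_i).$$

Since $\ell$ is affine, the last expression equals $\eta\,\ell(z-\tau e)+(1-\eta-k\eta\tau)\,\ell(0)$, which is nonnegative. This proves (3.1).

We have $\|\pi_0(e)\|\le2k$ and $3\varepsilon\le k\tau$. Every point of $K$ is therefore within $3k\tau$ of $\pi_0(Y+\tau e)$, and the last coordinate is at most $1+3k\tau$ on that set. Add this bound on the last coordinate of $\pi_0(z)$ to the definition of $\Lambda$.

Conversely, (3.1) places each point of $\pi_0(\Lambda)$ within $2\varepsilon/\eta=32k\tau$ of a point of the cone $\mathbb R_+K$. The last coordinate of that point is at most $1+35k\tau$, so it is within $50k\tau$ of $K$. The total error is less than $100k\tau$. ∎

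### 3.2 The second-order cone

Let $L_d=\{(x,t)\in\mathbb R^{d+1}:\|x\|\le t\le1\}$, with $d\ge2$. For polynomial constraints, an averaging argument avoids the loss of a factor $s+d$ in the accuracy.

**Theorem 3.3** *If $r$ polynomial constraints of degree at most $D$, where $D\ge1$, in any number of variables, $\varepsilon$-approximate $L_d$, then*

$$r\ge\frac{d-1}{16}\,\log_2\frac1{500^2D^2\varepsilon}.$$

*Proof.* Put $\tau=D\sqrt\varepsilon$ and $\delta=\sqrt{500\tau}$. We may assume $\delta<1$. Let $\Theta$ be a maximal $\delta$-separated subset of the unit sphere of $\mathbb R^d$. A cap of Euclidean radius $\delta$ covers at most a fraction $\delta^{d-1}/2$ of the sphere, so $|\Theta|\ge2\delta^{1-d}$.

Translate so that $0\in Z$ and $\|\pi(0)\|\le\varepsilon$. For each $\theta\in\Theta$, choose $q_\theta\in Z$ whose image is within $\varepsilon$ of $(\theta,1)$. Let $\bar q$ be the average of these points. With $\ell_j$ the linearization of the $j$-th constraint, put $b_j(\theta)=\ell_j(q_\theta)/\ell_j(\bar q)$, where $0/0=0$. Each $b_j$ is nonnegative with average at most 1. At least half of the points $\theta$ therefore satisfy $\sum_jb_j(\theta)\le2r$.

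Label each such point with the vector whose $j$-th entry is $0$ if $b_j(\theta)\le\tau$ and $\lceil b_j(\theta)\rceil$ otherwise. The entries sum to at most $3r$, so there are at most $\binom{4r}{r}\le16^r$ labels. We show that no label is used twice. This gives $16^r\ge\delta^{1-d}$, which is the claim.

Suppose that $\theta\ne\theta'$ have the same label, and write $q=q_\theta$ and $q'=q_{\theta'}$. Then

$$\ell_j(q')\le\tau\,\ell_j(\bar q)+\tau^{-1}\ell_j(q)\qquad\forall j.\tag{3.2}$$

Let $\mu=1/(8D^2)$. For $y\in Z$ and $|t|\le\mu$, Lemma 3.1 gives $g_j(ty)\ge(t-|t|/2)\,\ell_j(y)$. Consider

$$z=\tfrac13\big(\mu q+\mu\tau^2\bar q-\tfrac{\mu\tau}3q'\big).$$

By concavity and (3.2),

$$3g_j(z)\ge\tfrac\mu2\big(\ell_j(q)+\tau^2\ell_j(\bar q)-\tau\ell_j(q')\big)\ge0,$$

so $z\in Z$.

Let $H$ be the composition of $\pi$ with $(x,t)\mapsto t-\theta^Tx+\sqrt2\,\varepsilon$. This affine function is nonnegative on $Z$. Moreover $H(0)\le3\varepsilon$, $H(q)\le3\varepsilon$, $H(\bar q)\le3$ and $H(q')\ge\delta^2/2$. Using $\varepsilon=8\mu\tau^2$, we reach the contradiction

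$$0\le3H(z)\le10\varepsilon+3\mu\tau^2-\mu\tau\delta^2/6=\mu\tau^2\,(83-500/6)<0.\qquad∎$$

**Corollary 3.4** *There is an absolute constant $\varepsilon_0>0$ for which the following quantities are $\Theta(d\log(1/\varepsilon))$:*

*(a) for $\varepsilon\le\varepsilon_0$, the least number of convex quadratic constraints that $\varepsilon$-approximate $L_d$;*

*(b) for $\varepsilon\le\varepsilon_0d^{-4}$, the least size of a separable system that $\varepsilon$-approximates $L_d$, and likewise for $l_p$ systems and generalized geometric systems.*

*Proof.* In [BN01], a linear system of size $O(d\log(1/\varepsilon))$ represents a cone lying between $\{\|x\|\le t\}$ and $\{\|x\|\le(1+\varepsilon)t\}$. Adding $t\le1$ gives the upper bounds. Theorem 3.3 gives the lower bound in (a).

In (b), there is nothing to prove if $s\ge\varepsilon^{-1/3}$. Otherwise Theorem 3.2 with $D=1$ yields a linear $400\varepsilon^{1/6}$-approximation of size $7s+2d+3$, to which we apply Theorem 3.3 with $D=1$. ∎

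Theorem 3.3 gives the same order for all degrees $D\le\varepsilon^{-\beta}$ with a fixed $\beta<1/2$, once $\varepsilon$ is small. The exponent $1/2$ cannot be increased, as the usual Chebyshev construction shows (compare [Bar14]). Let $C_m$ be the Chebyshev polynomial of degree $m$, and define $\varphi$ by $\varphi''(t)=C_m(1+t)^2$ and $\varphi(0)=\varphi'(0)=0$. This polynomial is convex, nonnegative, and at most 2 on $[-2,0]$.

Let $a_i^Tz\le h_i$ be the supporting inequalities of $L_d$ whose unit normals form an $\varepsilon/8$-net of cardinality $J\le(24/\varepsilon)^{d+1}$. Since $C_m(1+t)\ge(1+\sqrt{2t})^m/2$ for $t\ge0$, we have $\varphi(\varepsilon/2)>2J$ for some $m=O(d\,\varepsilon^{-1/2}\log(1/\varepsilon))$. The single constraint $\sum_i\varphi(a_i^Tz-h_i)\le2J$ then $\varepsilon$-approximates $L_d$.

## 4 Approximating functions with a singular Hessian

The arguments of Section 3 rely on the apex of the cone. We now show that, for generalized geometric systems, the difficulty remains far from any singular point. It comes from boundary segments that point in many directions.

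### 4.1 Counting the directions of boundary segments

We start with a single constraint. Let $B$ be the unit disc.

**Lemma 4.1** *There is an absolute constant $C_0$ with the following property. Let $Q$ be the preimage of a half-plane, of some $E_p$, of $E_{\exp}$ or of $E_{\rm ent}$ under an affine map of the plane. Suppose $\rho B\subset Q$, let $\rho,\tau\in(0,1]$, and put $\eta=(\rho\tau)^3/400$. The pairs $(m,v)$ with $m\pm v\in Q\cap B$ can be divided into at most $C_0$ classes so that*

$$(1-\eta\tau)\,m\pm\eta v'\in Q\tag{4.1}$$

*whenever $(m,v)$ and $(m',v')$ belong to the same class.*

*Proof.* Put $\lambda=\rho\tau$ and $\sigma=2\eta$. The pairs with $m+\sigma B\subset Q$ form a first class, for which (4.1) is clear. The other pairs with $\|v\|\le\lambda$ form a second class, for which (4.1) follows from $\pm v'/\tau\in Q$.

Let $h$ be the support function of $Q\cap B$. For each remaining pair, separation gives a unit vector $n$ with $h(n)\le n^Tm+\sigma$, and then $|n^Tv|\le\sigma$. Let $\mathcal N$ be the set of all unit vectors $n$ that satisfy $h(n)\le n^Tm+\sigma$ for some pair with $\|v\|>\lambda$.

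We first bound the length of $\mathcal N$. Regard $h$ as a function of the angle $\phi$ of $n$. Define $t\in(0,\pi/2)$ by $\sin t=4\sigma/\lambda$, and set

$$\Delta(\phi)=h(\phi+t)+h(\phi-t)-2\cos t\;h(\phi).$$

Sublinearity gives $\Delta\ge0$, and $0\le h\le1$ gives $\int\Delta\le2\pi t^2\le8\pi^3\sigma^2/\lambda^2$. For $n\in\mathcal N$, the component of $v$ orthogonal to $n$ has length at least $\lambda/2$. Testing $h(\phi+t)$ and $h(\phi-t)$ on the two points $m\pm v$, in the appropriate order, gives $\Delta(\phi)\ge\lambda\sin t-2\sigma=2\sigma$. The total length of $\mathcal N$ is thus at most $4\pi^3\sigma/\lambda^2\le5\lambda/8$.

For each of the four types of sets, $\mathcal N$ is defined by one first-order formula in the real field with exponentiation, with $p$, $\lambda$ and the affine data as parameters. This structure is o-minimal [Wil96]. The members of a definable family then have a uniformly bounded number of connected components [Dri98, Chapter 3]. Choose one vector $n$ for each remaining pair, and classify the pair by the component of $\mathcal N$ that contains $n$.

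Within one class, the lines spanned by $v$ and $v'$ make an angle of at most $5\lambda/8+\pi\sigma/\lambda\le\lambda$. Hence $v'=\beta v+w$ with $|\beta|\le1/\lambda$ and $\|w\|\le\lambda$. Then

$$(1-\eta\tau)\,m\pm\eta v'=(1-\eta\tau)\Big(m\pm\frac{\eta\beta}{1-\eta\tau}\,v\Big)+\eta\tau\Big(\pm\frac w\tau\Big)$$

is a convex combination of two points of $Q$. ∎

**Proposition 4.2** *Let $K$ be a compact convex subset of the unit ball of $\mathbb R^d$ that contains segments $[x_i-v_i,x_i+v_i]$, $1\le i\le M$. Suppose there are unit vectors $n_i$ and a number $\delta\in(0,1]$ with*

$$n_i^T(x-x_i)\ge0\quad\forall x\in K,\qquad|n_i^Tv_j|\ge\delta\quad\forall i\ne j.$$

*If a generalized geometric system of size $s$ $\varepsilon$-approximates $K$ and $M>C_0^s$, then $\varepsilon\ge c\,\delta^4(2s+d)^{-9/2}$, where $c>0$ is an absolute constant.*

*Proof.* We may assume $\varepsilon\le1$. Let $Y$ consist of points whose images are within $\varepsilon$ of the endpoints $x_i\pm v_i$, and normalize, with $k=2s+d$. Move the centre of $[0,1/k]^k$ to the origin and shrink by the factor $2\sqrt k$. Then $Y$ lies in the unit ball, and $Z$ contains the ball of radius $\rho=1/(4k^{3/2})$ about the origin. Write the points of $Y$ as $m_i\pm w_i$.

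Put each constraint in the form (2.1) and apply Lemma 4.1, with $\tau=\delta/6$, to the pairs $(Wm_i,Ww_i)$. Since $M>C_0^s$, two indices $i\ne j$ fall in the same class for all constraints. Both points $(1-\eta\tau)m_i\pm\eta w_j$ therefore belong to $Z$.

The affine function $H(z)=n_i^T(\pi(z)-x_i)$ is at least $-\varepsilon$ on $Z$. It satisfies $H(m_i)\le\varepsilon$ and $H(0)\le3$, and its linear part has absolute value at least $\delta-\varepsilon$ at $w_j$. With the right choice of sign we get

$$-\varepsilon\le\varepsilon+3\eta\tau-\eta(\delta-\varepsilon).$$

Hence $\varepsilon\ge\eta\delta/6$, where $\eta=(\rho\delta/6)^3/400$. ∎

### 4.2 A dichotomy

We return to the sets $K_f$ of Section 2.3.

**Theorem 4.3** *Let $f$ be convex and analytic on an open convex set $\Omega\subset\mathbb R^d$, with a Hessian of constant rank. Let $X\subset\Omega$ be a polytope with nonempty interior.*

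*(a) If $\ker\nabla^2f(x)$ depends on $x$, then for small $\varepsilon$ every generalized geometric system that $\varepsilon$-approximates $K_f$ has size at least $c\log(1/\varepsilon)$.*

*(b) If $f$ is algebraic, then for small $\varepsilon$ a linear system of size at most $C\log(1/\varepsilon)$ $\varepsilon$-approximates $K_f$.*

*(c) If $f$ is algebraic and $\ker\nabla^2f(x)$ is constant, an $l_p$ system with exponents 2 and 3 represents $K_f$.*

*The positive constants $c$ and $C$ depend on $K_f$.*

*Proof.* We first recall why the graph of $f$ is ruled. Fix $x_0\in X$ and use coordinates $(\xi,\omega)$ centred at $x_0$, with $\omega$ in the kernel of $\nabla^2f(x_0)$ and $\xi$ orthogonal to it. Then $\nabla^2_{\xi\xi}f$ is positive definite near $x_0$, and $\Psi=(\nabla_\xi f,\omega)$ is a local diffeomorphism. Since the rank is constant, $\nabla f$ depends only on $\nabla_\xi f$ in the coordinates given by $\Psi$.

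Take a closed box $V$ around $x_0$ on which all this holds, and a small simplex with vertices $\omega_i$ that contains $\omega=0$ in its interior. For $x$ close to $x_0$, the points $x^{(i)}=\Psi^{-1}(\nabla_\xi f(x),\omega_i)$ lie in $V$ and have the same gradient as $x$. The level sets of the gradient of a convex function are convex. So $\nabla f$ is constant, and $f$ is affine, on the simplex

$$\Sigma(x)=\operatorname{conv}\{x^{(i)}\}.$$

This simplex contains $x$ because $\Psi$ is injective on $V$. It is parallel to $\ker\nabla^2f(x)$ and has the same dimension. Its projection on the coordinates $\omega$ is fixed, so it contains $x\pm v$ for all sufficiently short $v\in\ker\nabla^2f(x)$, uniformly for $x$ near $x_0$.

(a) Take $x_0$ in the interior of $X$. For an analytic field $v(x)\in\ker\nabla^2f(x)$ defined near $x_0$, put

$$F(x,x')=\big(\nabla f(x')-\nabla f(x)\big)^Tv(x').$$

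Suppose that $F$ vanishes identically for each field of a local analytic basis of the kernel. Differentiating in $x$ gives $\nabla^2f(x)v(x')=0$. The kernel is then constant near $x_0$, and on $\Omega$ by analyticity, contrary to our assumption.

We can thus fix a field with $F\not\equiv0$. After scaling it, there is a closed ball $V_0$ around $x_0$ such that, for $x\in V_0$, the segment $[x-v(x),x+v(x)]$ lies in $X$ and $f$ is affine on it.

As $F$ is analytic and nonzero, the subset of $V_0\times V_0$ where $|F|<\delta$ has measure $O(\delta^\gamma)$ for some $\gamma>0$. This is a standard consequence of the Weierstrass preparation theorem. Drawing points of $V_0$ independently and uniformly, a union bound shows that there are $M\ge c_1\delta^{-\gamma/2}$ points $x_i$ with $|F(x_i,x_j)|\ge\delta$ for all $i\ne j$.

The set $K_f$ contains the segment with centre $(x_j,f(x_j))$ and half-vector $(v(x_j),\nabla f(x_j)^Tv(x_j))$. The scalar product of this half-vector with the inner normal $(-\nabla f(x_i),1)$ is $F(x_i,x_j)$. After rescaling by constants, Proposition 4.2 applies with $\delta$ proportional to $\varepsilon^{1/5}$. It shows that either $C_0^s\ge c_2\varepsilon^{-\gamma/10}$ or $(2s+d+1)^{9/2}\ge c_2\varepsilon^{-1/5}$. In both cases $s\ge c\log(1/\varepsilon)$ for small $\varepsilon$.

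(b) Proposition 2.4 applies to the restriction of $f$ to each slice $V\cap\{\omega=\omega_i\}$. Cover $X$ with finitely many neighbourhoods on which $\Sigma(x)$ is defined. We obtain finitely many epigraphs $K_1,\dots,K_J$ over slices, truncated at a common large height, such that

$$K_f=\operatorname{conv}(K_1\cup\dots\cup K_J)\cap\big(X\times(-\infty,\bar t\,]\big).\tag{4.2}$$

The set $E_2$ is a section of a three-dimensional second-order cone. The set $E_3$ is described by $|x|\le a$, $a^2\le b$, $b^2\le au$ and $u\ge0$. Each $K_j$ is therefore the image of a subset of a box defined by finitely many linear and three-dimensional second-order cone constraints.

Replace each cone with the outer polyhedral approximation of [BN01], of accuracy $\zeta$ and size $O(\log(1/\zeta))$. Every new solution violates the original constraints by $O(\zeta)$. By the Łojasiewicz inequality [BCR98, Section 2.6], it lies within $O(\zeta^{\gamma'})$ of the original solution set, for some $\gamma'>0$. So each $K_j$ has an outer linear $\varepsilon$-approximation of size $O(\log(1/\varepsilon))$.

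Balas's formulation [Bal79] describes the convex hull of these $J$ polytopes with a size linear in the sum of their sizes. Intersecting as in (4.2) gives a set that contains $K_f$. Its points satisfy $x\in X$ and $f(x)-O(\varepsilon)\le t\le\bar t$, because $f$ is Lipschitz near $X$. Rescaling $\varepsilon$ proves (b).

(c) Let $\Pi$ be the orthogonal projection along the constant kernel. Then $f$ is the sum of a linear function and $f_0\circ\Pi$, where $f_0$ is analytic and algebraic with a positive definite Hessian on $\Pi\Omega$. Apply Proposition 2.4 to $f_0$ on $\Pi X$ with a large truncation height, and add the linear constraints $x\in X$ and $t\le\bar t$. ∎

Part (a) applies to the nonlinear terms in the dual problems of [Gli00], namely

$$\sum_{i=1}^nx_i\log\frac{x_i}{x_1+\dots+x_n}\qquad\text{and}\qquad\|x\|_q\quad(1<q<\infty),$$

on $X=[1,2]^n$ with $n\ge2$. In both cases the kernel of the Hessian at $x$ is the line through $x$. Thus the constraints of (PG) can be approximated in the format $(Pl_p)$ with bounded size, whereas the objective of its dual requires size $\Omega(\log(1/\varepsilon))$ in that format.

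## 5 Concluding remarks

We have identified the compact limits of $l_p$-norm optimization problems of bounded size. Besides the exponential found in [Gli00], the only term that has to be added is the entropy, which appears when the exponent tends to 1.

We have also found a precise limitation of these problems. They describe strongly convex analytic algebraic functions on polytopes exactly, yet they approximate cones hardly better than linear optimization does. In particular, passing from a ball to its convex hull with one point outside its hyperplane raises the number of convex quadratic constraints from one to $\Theta(d\log(1/\varepsilon))$. Smoothness alone does not explain this, since the analytic constraints $\sqrt{\varepsilon^2+\|x\|^2}\le t\le1$ approximate $L_d$ within $O(\varepsilon)$.

Three questions are left open.

♦ Theorem 4.3 assumes that the Hessian has constant rank. We do not know whether the same two regimes account for all convex algebraic functions.

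♦ Its parts (b) and (c) concern algebraic functions. For a transcendental function with a constant kernel, Theorem 2.3 reduces approximation with bounded size to exact representability, but does not decide it.

♦ We do not know whether the factor $s+d$ in the accuracy of Theorem 3.2 can be removed.
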